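\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Global Solution of Variational Bayesian Matrix Factorization with Laplace Prior:\\ Exact Pruning at Fixed True Rank and Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the global minimum of the variational Bayes free energy for matrix factorization with a Gaussian prior on one factor and a Laplace prior on the other. The only restriction on the trial function is independence of the two factors. The data are a fully observed $L\times M$ matrix, with $L/M$ near a fixed ratio below one. They are the noisy product of a well-conditioned dense factor and a random sparse factor of fixed rank $d$. We assume a strong signal, wide priors, and noise below a small constant fraction of the level used by the model. The sparse factor obeys explicit conditions on symmetry, support and convex order. Then, with high probability for large $M$ and simultaneously for all model ranks $H\ge d$, every global minimizer switches off exactly $H-d$ components and recovers both factors with the others. The conditions hold for Bernoulli--Laplace factors at every sparsity, and for Bernoulli--Gaussian factors above an explicit fraction of zeros (about $0.323$ at $L/M=1/2$). Below a second explicit fraction (about $0.039$), the minimizer for large $H$ keeps too many components even without noise.
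\end{abstract}

\section{Introduction}

{\it Sparse matrix factorization} asks for a dense matrix and a sparse matrix whose product explains the observed data. It underlies sparse coding and dictionary learning \cite{OF,LS}, and its Bayesian formulation has been studied by statistical mechanics \cite{KKMSZ}. In applications the number of components is rarely known.

Variational Bayes (VB) is attractive here because it can switch off components by itself. For Gaussian priors this is understood. The global minimizer is a thresholded singular value decomposition \cite{NS,NSBT}, and there are conditions under which its empirical Bayes version finds the true rank \cite{NTSB}. Gaussian priors, however, cannot select the sparse factorization among its rotations.

Kawasumi and Takeda \cite{KT1} therefore put a Laplace prior on one factor. After several approximations they obtained an iteration that recovers the sparse factor in experiments with known rank, and they later proposed a rule for tuning the prior \cite{KT2}. They left open whether anything can be guaranteed about the global minimum, as it can for Gaussian priors.

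We answer this for the VB problem itself, without those approximations, and for every model rank at once. The setting is a fixed true rank, a strong signal, wide priors, low noise, and more columns than rows. Under an explicit condition on the sparse factor, the global minimizer finds the rank exactly and recovers both factors.

The difficulty is that surplus components need not stay away from the signal. They can be placed inside its column space, where they form an overcomplete dictionary that fits the data equally well. We show that VB really does keep surplus components when the factor is only weakly sparse. To exclude this for sparser factors, we compare the problem with one that has no data at all. A convexity argument replaces the sparse factor by samples from the posterior of an unused component. The resulting problem is solved by the Golden--Thompson inequality. Neither step loses anything as the model rank grows.

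Sections 2 and 3 define the model and the free energy, and section 4 lists the assumptions. Section 5 states the main theorem and compares it with earlier work. Section 6 examines the roles of sparsity, noise and prior width. Section 7 concludes. The proofs are in the appendix.

\section{Model}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute values of the entries. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $g$ denotes a standard Gaussian variable or vector, and $\mathsf h$ denotes differential entropy.

The observed matrix is
\[
V=A^*B^*+E,\qquad A^*\in\R^{L\times d},\quad B^*\in\R^{d\times M},\quad L<M .
\]
The columns $s_1,\dots,s_M$ of $B^*$ are independent copies of a random vector $s\in\R^d$. No distribution is assumed for $A^*$ or $E$.

The Bayesian model has $H\ge d$ components, so $A\in\R^{L\times H}$ and $B\in\R^{H\times M}$. As in \cite{KT1}, with a scalar prior covariance for $A$,
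\[
P(A)\propto e^{-\|A\|_F^2/2c_A},\qquad P(B)\propto e^{-\|B\|_1/k},\qquad P(V|A,B)\propto e^{-\|V-AB\|_F^2/2\sigma^2}.
\]
We put
\[
\lambda=\frac LM,\qquad \kappa=1-\lambda,\qquad \beta=\frac{\sigma^2}{c_Ak^2M},\qquad n=H-d .
\]

\section{Variational Bayes Method}

VB minimizes
\[
F=\KL\bigl(r(A)r(B)\,\big\|\,P(A,B|V)\bigr)
\]
over all pairs of densities $r(A),r(B)$. In this section and in the appendix we replace $(A,B)$ by $(kA,B/k)$, so that the Laplace prior has unit scale.

The bracket $\av{\cdot}$ averages over a uniform column index $m$ and over the $m$th column $b$ of $B\sim r(B)$. Inside it, $v$ and $s$ are the $m$th columns of $V$ and $B^*$. Let $\Sigma=\av{bb^T}$. Given $r(B)$, the unique optimal $r(A)$ has independent Gaussian rows, with mean matrix $\bar A$ and row covariance $\sigma^2\Gamma/L$, where
\begin{equation}\label{statA}
\bar A=\av{vb^T}(\Sigma+\beta I)^{-1},\qquad \Gamma=\lambda(\Sigma+\beta I)^{-1}.
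\end{equation}
Given such an $r(A)$, the unique optimal $r(B)$ has independent columns with densities
\begin{equation}\label{statB}
r_m(b)\propto\exp\Bigl(-\|b\|_1-\frac{|v_m-\bar Ab|^2}{2\sigma^2}-\frac12b^T\Gamma b\Bigr).
\end{equation}
For Gaussian $r(A)$ with parameters $(\bar A,\Gamma)$ and independent columns of $B$, the quantity $F/M$ equals, up to a constant,
\begin{equation}\label{joint}
\frac{\av{|v-\bar Ab|^2}+\beta\|\bar A\|_F^2}{2\sigma^2}+\frac12\tr\Gamma(\Sigma+\beta I)-\frac\lambda2\ln\det\Gamma+\av{\|b\|_1}-\mathsf h(b|m)+\frac H2\ln2\pi .
\end{equation}

We use two exact reductions. Minimizing (\ref{joint}) over $\Gamma$ gives
\begin{equation}\label{primal}
f=\frac{\av{|v-\bar Ab|^2}+\beta\|\bar A\|_F^2}{2\sigma^2}+\frac\lambda2\ln\det(\Sigma+\beta I)+\av{\|b\|_1}-\mathsf h(b|m)+a_\lambda H,
\end{equation}
with $a_\lambda=\frac\lambda2(1-\ln\lambda)+\frac12\ln 2\pi$. For the second reduction define
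\[
N=(\Gamma+\bar A^T\bar A/\sigma^2)^{-1},\qquad G=I-\bar AN\bar A^T/\sigma^2,\qquad \mu(v)=N\bar A^Tv/\sigma^2,
\]
\[
U_N(\mu)=-\ln\E\,e^{-\|\mu+N^{1/2}g\|_1}.
\]
Then $0\prec G\preceq I$ and $\det G=\det(\Gamma N)$. The density (\ref{statB}) is $\mathcal N(\mu(v_m),N)$ reweighted by $e^{-\|b\|_1}$. Minimizing (\ref{joint}) over $r(B)$ gives
\begin{equation}\label{dual}
\Phi=\frac{\av{v^TGv}}{2\sigma^2}-\frac\lambda2\ln\det G+\av{U_N(\mu(v))}-\frac\kappa2\ln\det N+\frac\beta2\tr N^{-1}.
\end{equation}
The integral of the right side of (\ref{statB}) is at most $2^H$. Hence $\Phi\ge\frac\beta2\tr N^{-1}-\frac\lambda2\ln\det\Gamma-\mathrm{const}$, which is coercive in $(\bar A,\Gamma)$. A global minimizer therefore exists.

One scalar problem will appear throughout. For $t>0$ let
\[
\pi_t(x)\propto e^{-|x|-x^2/2t},\qquad j(t)=-\ln\E\,e^{-\sqrt t|g|},\qquad \phi(t)=j(t)-\frac\kappa2\ln t+\frac\beta{2t}.
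\]
Differentiation and integration by parts give $2tj'(t)=\E_{\pi_t}|x|=1-\E_{\pi_t}x^2/t$. The last ratio is the mean of $g^2$ under the weight $e^{-\sqrt t|g|}$. It falls from $1$ to $0$ with strictly negative derivative. Thus $\phi$ is strictly convex in $\ln t$ and has a unique minimizer $\nu$, determined by
\begin{equation}\label{nu}
q+\beta=\lambda\nu,\qquad q:=\E_{\pi_\nu}x^2 .
\end{equation}
The law $\pi_\nu$ will be the posterior of an unused component.

\section{Assumptions}

Fix $d$, a ratio $\lambda_0\in(0,1)$ and a constant $K\ge1$. Put $\kappa_0=1-\lambda_0$, and let $\nu_0$ solve (\ref{nu}) for $\lambda=\lambda_0$ and $\beta=0$. Let $y\in\R^d$ have independent coordinates with law $\pi_{\nu_0}$, so that $\E|y_i|=\kappa_0$. We normalize $s$ by $\E|s_i|=\kappa_0$, absorbing the scales into the columns of $A^*$.

\begin{enumerate}
\item[(A)] {\it Sparse factor.} We call $s$ {\it admissible} if $\E|s|^2<\infty$ and the following hold.
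\begin{enumerate}
\item[(A1)] Its law is invariant under sign changes of the coordinates.
\item[(A2)] $\Pr(s_i=0)>0$ for all $i$, and $\Pr(s_i=0,\,s_{i'}\ne0)>0$ for $i\ne i'$.
\item[(A3)] $\E\psi(s)\ge\E\psi(y)$ for every convex $\psi:\R^d\to\R$.
\end{enumerate}
Condition (A3) says that a true component is more dispersed than an unused component of the same mean size. The coordinates of $s$ may be dependent.

\item[(B)] {\it Strong signal and wide priors.} The matrix $A^*$ has rank $d$ and condition number at most $K$, and
\[
\|E\|\le K\sigma\sqrt M,\qquad |\lambda-\lambda_0|\le\varepsilon,\qquad \sigma\le\varepsilon\|A^*\|,\qquad \|A^*\|^2\le\varepsilon\,c_Ak^2M .
\]
For example, let $A^*$ have independent standard Gaussian entries and let $E$ have independent $\mathcal N(0,\sigma^2)$ entries. With $\sigma$ fixed and $K=3$, condition (B) holds with high probability as $M\to\infty$ and $L/M\to\lambda_0$, once $c_Ak^2\ge1/\varepsilon$.

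\item[(C)] {\it Low noise, needed only when $H>d$.} The $(d+1)$th singular value of $V$ satisfies
\[
\gamma_{d+1}(V)\le\varepsilon\sigma\sqrt M .
\]
Since $\gamma_{d+1}(V)\le\|E\|$, it suffices that $\sigma$ exceed the actual noise level $\|E\|/\sqrt M$ by a constant factor.
\end{enumerate}

\section{Result of VB analysis}

\subsection{The global minimum}

Let $A_1$ denote the first $d$ columns of $\bar A$, and $B_1$ the first $d$ rows of $B$. The theorem is stated in the original units of section 2.

\begin{theorem}\label{main}
Let $s$ be admissible. There are $\varepsilon,C>0$, depending only on $\lambda_0$, $K$ and the law of $s$, such that with probability tending to one as $M\to\infty$ the matrix $B^*$ has the following property. Take any $H\ge d$ and any $L,A^*,E,\sigma,k,c_A$ satisfying {\rm(B)}, and also {\rm(C)} if $H>d$. Then every global minimizer of $F$ satisfies the following after relabelling its components.
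\begin{enumerate}
\item[\rm(i)] The entries of the last $H-d$ columns of $A$ and rows of $B$ are mutually independent, and independent of the first $d$ components. Their laws are
\[
a_{lh}\sim\mathcal N\Bigl(0,\frac{\sigma^2}{k^2L\nu}\Bigr),\qquad b_{hm}/k\sim\pi_\nu\qquad(h>d).
\]
In particular their means are exactly zero.
\item[\rm(ii)] For an invertible diagonal matrix $D$,
\[
\|A_1D-A^*\|_F\le C\sigma,\qquad \frac1M\,\E_r\|D^{-1}B_1-B^*\|_F^2\le\frac{C\sigma^2}{\|A^*\|^2}.
\]
\end{enumerate}
\end{theorem}

Neither the constants nor the required $M$ depend on $H$, which may exceed $L$ and $M$. When $\sigma$ is fixed and $\|A^*\|^2\asymp L$, both factors have mean squared error $O(1/L)$ per entry. When $E=0$ and $\sigma\to0$, recovery becomes exact at finite $L$ and $M$. The columns of $A^*$ need not be nearly orthogonal, since $K$ is arbitrary.

\subsection{Relation with earlier work}

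Theorem \ref{main} is a Laplace counterpart of the global solution of Nakajima et al.\ \cite{NS,NSBT}. Their result covers all data and all noise levels. It relies on rotation invariance, and it returns singular vectors instead of the sparse factor. Empirical Bayes factorization with sparse priors also switches off components \cite{WS}, by allowing the fitted prior to collapse to a point mass. Here the priors are fixed.

For $\ell_1$ dictionary learning, Gribonval and Schnass \cite{GS} proved local identifiability, and Wang, Wu and Yu \cite{WWY} proved uniqueness among sharp local minima. Hu and Huang \cite{HH} proved global identifiability for a criterion that combines the $\ell_1$ norm with a determinant. These results concern noiseless data and a complete dictionary of known size, and they give bounds in terms of the dimension, which we do not. For $H=d$ and $\sigma\to0$, our free energy with wide priors reduces essentially to the criterion of \cite{HH}. The main content of Theorem \ref{main} is the case $H>d$.

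Two ideas in the proof come from elsewhere. Convex order characterizes log-concave projections in one dimension \cite{DSS}, and Samworth and Yuan \cite{SY} used such projections for square independent component analysis. Our use of (A3) is in this spirit. The bound on $U_N(0)$ in Lemma \ref{lemU} is of Meyer--Pajor type \cite{MP}, the classical case being that $N$ is a multiple of a projection. We reach it through Gaussian mixtures, as in \cite{ENT}.

\section{Scope of the assumptions}

\subsection{Dependence on the fraction of zero elements}

We call $s$ Bernoulli--Gaussian with parameter $p$ if its coordinates are independent, zero with probability $p$, and otherwise centred Gaussian. Define
\[
p_+=1-\kappa_0\sqrt{\frac{\pi}{2\nu_0}},\qquad
p_-=1-\frac{(1-p_+)^2}{\lambda_0}\exp\Bigl(\frac{2j(\nu_0)+\ln\lambda_0}{\kappa_0}-1\Bigr).
\]

\begin{theorem}\label{ex}
Normalize $s$ as in section 4.
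\begin{enumerate}
\item[\rm(a)] Let $s_i$ be proportional to $\xi_iz_i$, where the $z_i$ are independent Laplace variables and $\xi\in\{0,1\}^d$ is independent of them. Suppose that $0<\E\xi_i<1$ and $\Pr(\xi_i=0,\xi_{i'}=1)>0$ for $i\ne i'$. Then $s$ is admissible for every $\lambda_0$.
\item[\rm(b)] A Bernoulli--Gaussian $s$ is admissible if $p_+\le p<1$. For $H=d$, the conclusion of Theorem \ref{main} holds for every $0<p<1$.
\item[\rm(c)] Let $s$ be Bernoulli--Gaussian with $0<p<p_-$. There are $\varepsilon$ and $H_0$ such that, with probability tending to one, {\rm(B)} and $H\ge H_0$ imply that $\bar A$ has more than $d$ nonzero columns at every global minimizer. This includes the case $E=0$.
\end{enumerate}
\end{theorem}

For the ratio $\lambda_0=1/2$ used in \cite{KT1}, one finds $\nu_0\approx0.856$, $p_+\approx0.323$ and $p_-\approx0.039$. So at this ratio any positive fraction of zeros suffices when the rank is known, whereas finding the rank requires a minimal fraction. The bound $p_+$ tends to $0$ as $\lambda_0\to1$. It tends to $1$ as $\lambda_0\to0$, where it is weak. Part (a) has no such limitation, and it allows strongly dependent supports.

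\subsection{Dependence on the noise}

Condition (C) is necessary up to its constant.

\begin{proposition}\label{noise}
If $H>d$ and a global minimizer has the form {\rm(i)}, then $\gamma_{d+1}(V)^2\le(1+\beta/q)\,\sigma^2M$.
\end{proposition}

The value $\sigma\sqrt M$ is also the pruning threshold for wide Gaussian priors \cite{NS}.

\subsection{Dependence on the Laplace prior parameter $k$}

In Theorem \ref{main} every sufficiently large $k$ works, so the exact VB problem needs no fine tuning. The approximate equations of \cite{KT1,KT2} behave differently. They come from expanding $e^{-\|B\|_1/k}$ to first order. However, rescaling $(A,B)$ to $(A/t,tB)$ and differentiating $F$ at $t=1$ shows that every minimizer obeys
\[
\E_r\|B\|_1/k=H(M-L)+\E_r\|A\|_F^2/c_A .
\]
The expansion variable is therefore never small at the true minimum, whatever $k$ is. This suggests that their tuning compensates for the truncation, although we prove nothing about that iteration.

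\section{Summary and Discussion}

Under (A)--(C), the global VB solution with a Laplace prior selects the true rank and recovers the sparse factorization, however large the model rank is. Some condition on sparsity and some condition on noise are both unavoidable.

Several questions remain. The true rank is fixed and $\varepsilon$ is not explicit, so the theorem gives no numerical guarantee at a particular small size. The behaviour between $p_-$ and $p_+$ is unknown, as is the best constant in (C). We have not treated missing entries, the case $L\ge M$, or convergence of an algorithm to the global minimum. Finally, our trial functions keep correlations within a column of $B$. Discarding them is known to bias VB towards orthogonal dictionaries \cite{IV}, so the fully factorized problem needs a separate analysis.

\appendix
\section{Details of the analysis}

\subsection{Conventions}

Put $\tau=\sigma/\|A^*\|$ and $\gamma=\gamma_{d+1}(V)/(\sigma\sqrt M)$. Let $\mathcal W$ be the quadratic Wasserstein distance, and set $\sgn0=0$. The empirical law of $(s_m,\sgn s_m)$ converges in $\mathcal W$, in probability, to the law of $(s,\sgn s)$.

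Arguing by contradiction, it suffices to consider a deterministic sequence of problems and global minimizers along which this convergence holds, the two bounds involving $K$ hold, and
\[
\lambda\to\lambda_0,\qquad\tau\to0,\qquad\beta/\tau^2\to0 .
\]
Passing to a subsequence, either $H=d$ and $\gamma\le K$ throughout, or $H>d$ and $\gamma\to0$. We must prove that (i) holds eventually and that (ii) holds with bounded $C$. The symbols $o$, $O$ and the positive constants $c,C$ refer to this sequence. They are uniform in $H$, which varies arbitrarily.

Along the sequence $\nu\to\nu_0$. The convexity found in section 3 gives
\begin{equation}\label{growth}
\phi(t)-\phi(\nu)\ge c\min\{(t-\nu)^2,1\}.
\end{equation}
The matrix $\Sigma_s=\E ss^T$ is positive definite by (A1).

For $a>0$ and $w\in\R^d$ with $w_i=0$, we have
\begin{equation}\label{sharp}
\av{|as_i+w\cdot s|}\ge a\av{|s_i|}+c|w| .
\end{equation}
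Indeed, $|as_i+w\cdot s|\ge a|s_i|+\sgn(s_i)\,w\cdot s+1_{s_i=0}|w\cdot s|$. By (A1) the middle term has average $o(|w|)$. Also by (A1), the last term has expectation at least $\max_{i'}|w_{i'}|\,\E 1_{s_i=0}|s_{i'}|$, which is at least $c|w|$ by (A2).

Next we separate signal from noise. Let $P$ project onto the top $d$ left singular vectors of $V$, and put $A'=PA^*$. Since $\|(I-P)A^*B^*\|\le2\|E\|$, we have $\|A'-A^*\|=O(\sigma)$. So $A'$ has the same range as $P$. Write $v=A's'+e$ with $e=(I-P)v$. Then
\begin{equation}\label{split}
\av{|s'-s|^2}=O(\tau^2),\qquad \av{es'^T}=0,\qquad\av{ee^T}\preceq\gamma^2\sigma^2I .
\end{equation}
Define
\[
S=A'^TA'/\sigma^2,\qquad\hat G=A'^TGA'/\sigma^2,\qquad W=N\bar A^TA'/\sigma^2 .
\]
The eigenvalues of $S$ are of order $\tau^{-2}$. Moreover $\mu(v)=Ws'+\mu(e)$ and $W^TN^{-1}W=S-\hat G$.

\subsection{Basic inequalities}

Write $\tilde U_N=U_N-U_N(0)$. For a matrix $Y\succ0$, let $\pi_Y(b)\propto e^{-\|b\|_1-b^TY^{-1}b/2}$.

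\begin{lemma}\label{lemU}
For $N\succeq0$, the function $\tilde U_N$ is convex, even and nonnegative, and $\tilde U_N(t\mu)\le t^2\tilde U_N(\mu)$ for $t\ge1$. If $N\succ0$, then $\tilde U_N(\mu)\le\mu^TN^{-1}\mu/2$, the law $\pi_N$ is a mixture of centred Gaussians with covariances at most $N$, and
\begin{equation}\label{GT}
U_N(0)\ge\tr j(N).
\end{equation}
\end{lemma}

\begin{proof}
Convolution preserves log-concavity, so $U_N$ is convex. We have $e^{-|x|}=\E e^{-\omega x^2/2}$ with $\omega=g^{-2}$. Let $\Omega$ be diagonal with independent copies $\omega_h$ of $\omega$. Then $\pi_N$ is a mixture of centred Gaussians with covariances $(\Omega+N^{-1})^{-1}$, and
\[
e^{-U_N(\mu)}=\E\,\det(I+\Omega N)^{-1/2}\exp\bigl(-\tfrac12\mu^T(N+\Omega^{-1})^{-1}\mu\bigr).
\]
Thus $e^{-\tilde U_N}$ is an average of functions $e^{-\mu^TX\mu/2}$ with $X\succeq0$, and $X\preceq N^{-1}$ if $N\succ0$. Together with Jensen's inequality this gives all claims except (\ref{GT}).

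Write $N=O\diag(t_i)O^T$ with $O$ orthogonal. The Golden--Thompson inequality \cite{GT} states that $\tr e^{X+X'}\le\tr e^Xe^{X'}$ for symmetric matrices. Hence, for $u>0$,
\[
\tr e^{-u(\Omega^{-1}+N)}\le\sum_{h,i}O_{hi}^2\,e^{-u(\omega_h^{-1}+t_i)} .
\]
Integrate using $\ln x=\int_0^\infty(e^{-u}-e^{-ux})\,du/u$, and add $\ln\det\Omega$. This gives
\[
\ln\det(I+\Omega N)\ge\sum_{h,i}O_{hi}^2\ln(1+\omega_ht_i).
\]
The array $O_{hi}^2$ is doubly stochastic. Independence in $h$ and H\"older's inequality in $i$ now yield
\[
e^{-U_N(0)}\le\prod_{h,i}\bigl(\E(1+\omega t_i)^{-1/2}\bigr)^{O_{hi}^2}=\prod_ie^{-j(t_i)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemcx}
Assume {\rm(A3)}, and let the law of $z\in\R^d$ converge in $\mathcal W$ to that of $s$. There is $\delta'=o(1)$ such that $\E\psi(z)\ge\E\psi((1-\delta')y)$ for all convex $\psi\ge0$ with $\psi(0)=0$ and $\psi(tx)\le t^2\psi(x)$ for $t\ge1$.
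\end{lemma}

\begin{proof}
Let $a$ be the maximum of $\psi$ on the unit ball. Then $\psi(x)\le a(1+|x|^2)$, so its subgradients at $x$ have norm at most $Ca(1+|x|)$. Hence $|\E\psi(z)-\E\psi(s)|\le o(1)\,a$, uniformly in $\psi$. A supporting plane at the maximizing point shows that $\psi\ge a$ on a half-space meeting the unit ball. So $\E\psi(y)\ge ca$. By (A3) and convexity,
\[
\E\psi(z)\ge(1-\delta')\E\psi(y)\ge\E\psi((1-\delta')y).\qedhere
\]
\end{proof}

We also use the transport and logarithmic Sobolev inequalities \cite{BL}. If $Q$ has density $e^{-\Psi}$ with $\Psi(x)-a|x|^2/2$ convex and $a>0$, then in every dimension
\begin{equation}\label{T2}
\frac a2\,\mathcal W(Q',Q)^2\le\KL(Q'\|Q)\le\frac1{2a}\int\Bigl|\nabla\ln\frac{dQ'}{dQ}\Bigr|^2dQ' .
\end{equation}
Taking $Q=\pi_Y$ and $Q'=\pi_{\nu I}$, which is a product of copies of $\pi_\nu$, shows that
\begin{equation}\label{piY}
\|Y-\nu I\|_F=o(1)\quad\Longrightarrow\quad\mathcal W(\pi_Y,\pi_{\nu I})=o(1).
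\end{equation}

\begin{lemma}\label{lemblock}
Let $b_2\in\R^n$ and $z$ be jointly distributed, and let $\mu=\mu(z)\in\R^n$. Assume finite second moments of $b_2,\mu$ and finite $\mathsf h(b_2|z)$. Define $Y$ by $\lambda Y=\av{(b_2-\mu)(b_2-\mu)^T}+\beta I$. Let $J$ be the average KL divergence of the law of $b_2$ given $z$ from $\mathcal N(\mu,Y)$ reweighted by $e^{-\|b\|_1}$. Then
\[
\av{\|b_2\|_1}-\mathsf h(b_2|z)+\frac\lambda2\ln\det(\lambda Y)+a_\lambda n\ \ge\ J+\tr\phi(Y).
\]
If $\mu=0$ and $b_2\sim\pi_{\nu I}$ is independent of $z$, both sides equal $n\phi(\nu)$.
\end{lemma}

\begin{proof}
Expanding $J$ shows that the left side equals $J+\av{U_Y(\mu)}-\frac\kappa2\ln\det Y+\frac\beta2\tr Y^{-1}$. Apply Lemma \ref{lemU}. In the last case $Y=\nu I$ by (\ref{nu}).
\end{proof}

\subsection{Upper bound on the free energy}

Put
\[
\Phi_0=\frac{\av{|e|^2}}{2\sigma^2}+\frac12\ln\det S+\frac\lambda2\bigl(d+\ln\det(\Sigma_s/\lambda)\bigr)+\kappa d+n\phi(\nu).
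\]
Let $O\in\R^{H\times d}$ have orthonormal columns, fix $t>0$, and set $\Gamma_1=\lambda\Sigma_s^{-1}$. Consider the trial point
\[
\bar A=A'O^T/t,\qquad\Gamma=O\Gamma_1O^T/t^2+(I-OO^T)/\nu .
\]
It has
\begin{gather*}
N=t^2O(S+\Gamma_1)^{-1}O^T+\nu(I-OO^T),\qquad\mu(v)=tO(S+\Gamma_1)^{-1}Ss',\\
Ge=e,\qquad\hat G=(S^{-1}+\Gamma_1^{-1})^{-1},\qquad\det G=\det\Gamma_1/\det(S+\Gamma_1).
\end{gather*}
Substitution in (\ref{dual}), using $\beta\tr S=o(1)$, gives
\begin{equation}\label{trial}
\Phi=\Phi_0+\av{U_N(\mu(v))}-nj(\nu)-\kappa d(1+\ln t)+o(1).
\end{equation}
Let $O_0$ consist of the first $d$ coordinate vectors. For $O=O_0$ and $t=1$, the matrix $N$ is block diagonal and $\av{U_N(\mu(v))}=nj(\nu)+\kappa d+o(1)$. Therefore
\begin{equation}\label{upper}
\min\Phi\le\Phi_0+o(1).
\end{equation}

\subsection{Lower bound on the free energy}

Here $(\bar A,\Gamma)$ is arbitrary.

{\it Noise.} Let $G_{11}$ and $G_{22}$ be the compressions of $G$ to the range and kernel of $P$. Put $\theta=\tr(I-G_{22})\ge0$. By (\ref{split}) and $\det G\le\det G_{11}\det G_{22}$,
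\begin{align}
\av{v^TGv}/\sigma^2&\ge\av{|e|^2}/\sigma^2+\av{s'^T\hat Gs'}-\gamma^2\theta,\label{g1}\\
-\ln\det G&\ge\ln\det S-\ln\det\hat G+\theta.\label{g2}
\end{align}
Also $\av{\mu(e)^TN^{-1}\mu(e)}=\av{e^T(I-G)e}/\sigma^2\le\gamma^2\theta$. For $0<\delta<1$, the vector $(1-\delta)Ws'$ is a convex combination of $\mu(v)$ and $-(1-\delta)\mu(e)/\delta$, with weights $1-\delta$ and $\delta$. Lemma \ref{lemU} gives
\begin{equation}\label{g3}
\av{\tilde U_N(\mu(v))}\ge\av{\tilde U_N((1-\delta)Ws')}-\gamma^2\theta/2\delta .
\end{equation}
The total loss in $\Phi$ from (\ref{g1}) and (\ref{g3}) is at most $\gamma^2\theta/\delta$. If $H>d$, take $\delta=\gamma+\tau$, so the loss is $o(1)\theta$. If $H=d$, take $\delta=\tau$. In that case $\tr(I-G)\le d$, so $\theta\le\tr G_{11}=O(\tau^2)\tr\hat G$, and the loss is $o(1)\tr\hat G$.

{\it Replacing the data.} Apply Lemma \ref{lemcx} with $\psi(x)=\tilde U_N(Wx)$ and $z=(1-\delta)s'$. With $y'=(1-\delta')y$,
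\begin{equation}\label{g4}
\av{U_N((1-\delta)Ws')}\ge\E\,U_N(Wy').
\end{equation}
Now take $x\sim\mathcal N(0,\nu I_d)$ and $b=Wx+N^{1/2}g$, with $g$ independent of $x$. The covariance of $b$ is
\[
Y=N+\nu WW^T .
\]
Reweight the joint law by $e^{-\|b\|_1}$. Then $b$ has law $\pi_Y$, the law of $x$ given $b$ is unchanged, and $x$ has the law $Q$ given by
\begin{equation}\label{Q}
dQ(x)=e^{U_Y(0)-U_N(Wx)}\,d\mathcal N(0,\nu I)(x).
\end{equation}
We have $\KL(y'\|\mathcal N(0,\nu I))=d(j(\nu)-\kappa)+o(1)$. So (\ref{Q}) and (\ref{GT}) give
\begin{equation}\label{g5}
\E\,U_N(Wy')\ge\tr j(Y)+\KL(y'\|Q)-d(j(\nu)-\kappa)-o(1).
\end{equation}

{\it Determinant.} We have $\tr N^{-1}\ge\tr Y^{-1}$ and $\det Y=\det N\det(I+\nu(S-\hat G))$. The matrix $S^{-1/2}\hat GS^{-1/2}$ has eigenvalues $u\in[0,1]$ and trace $O(\tau^2)\tr\hat G$. With $\zeta=1/(\nu\|S\|)\asymp\tau^2$, concavity gives $\ln(1-u+\zeta)\ge u\ln\zeta$. Since $\tau^2\ln\tau\to0$,
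\begin{equation}\label{g6}
-\ln\det N\ge-\ln\det Y+\ln\det(\nu S)-o(1)\tr\hat G .
\end{equation}

Insert (\ref{g1})--(\ref{g6}) in (\ref{dual}). For some $\delta''=o(1)$ we obtain
\begin{equation}\label{key}
\Phi-\Phi_0\ge\Psi(\hat G)+\frac\lambda4\theta+\KL(y'\|Q)+\tr\bigl(\phi(Y)-\phi(\nu)I\bigr)-o(1),
\end{equation}
where
\[
\Psi(\hat G)=\frac{1-\delta''}2\tr\hat G\Sigma_s-\frac\lambda2\ln\det(\hat G\Sigma_s/\lambda)-\frac{\lambda d}2 .
\]
The function $\Psi$ is at least $-o(1)$, and it tends to infinity with $\tr\hat G$.

\subsection{Location of the global minimum}\label{loc}

At a global minimizer, (\ref{upper}), (\ref{key}) and (\ref{growth}) give
\[
\hat G=O(1),\qquad\theta=o(1),\qquad\KL(y'\|Q)=o(1),\qquad\|Y-\nu I\|_F=o(1).
\]
Hence $I-\nu W^TY^{-1}W=(I+\nu(S-\hat G))^{-1}=o(1)$, and so $W^TW\to I$.

Given $b$, the variable $x$ in (\ref{Q}) has mean $\nu W^TY^{-1}b$ and covariance $\nu(I-\nu W^TY^{-1}W)$. By (\ref{piY}), $Q$ is therefore within $o(1)$ in $\mathcal W$ of the law of $W^Tb^\circ$, where $b^\circ\sim\pi_{\nu I}$. By Pinsker's inequality, $W^Tb^\circ$ converges in law to $y$.

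For a column $w$ of $W$, the variables $w\cdot b^\circ$ are uniformly sub-Gaussian, so their fourth cumulants converge. The fourth cumulant of $w\cdot b^\circ$ is $\sum_hw_h^4$ times that of $\pi_\nu$. That of $\pi_{\nu_0}$ is positive, because $\pi_{\nu_0}$ is a nondegenerate Gaussian scale mixture. Thus $\sum_hw_h^4\to1$ and $\sum_hw_h^2\to1$, which force $\max_hw_h^2\to1$. The columns of $W$ are nearly orthogonal. After a signed permutation of the components we get
\begin{equation}\label{WN}
\|W-O_0\|_F=o(1),\quad\|N-\diag(0,\nu I_n)\|_F=o(1),\quad\av{|\mu(v)-O_0s|^2}=o(1).
\end{equation}
The last estimate uses $\av{|\mu(e)|^2}\le\|N\|\gamma^2\theta$.

We now return to the posterior $r_m$. Split $b=(b_1,b_2)\in\R^d\times\R^n$, and split $\mu(v)$ and $N$ likewise. Put $R_0=N_{12}N_{22}^{-1}$ and $N_0=N_{11}-R_0N_{21}$. Both are $o(1)$ in Frobenius norm. The marginal density of $b_2$ is proportional to
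\[
\exp\Bigl(-\|b_2\|_1-\tfrac12(b_2-\mu_2)^TN_{22}^{-1}(b_2-\mu_2)-U_{N_0}\bigl(\mu_1+R_0(b_2-\mu_2)\bigr)\Bigr).
\]
The function $U_{N_0}(\cdots)$ is convex and $o(1)$-Lipschitz in $b_2$. By (\ref{T2}), with this marginal as reference, its distance from $\pi_{\nu I}$ is at most $C|\mu_2|+o(1)$. Given $b_2$, the law of $b_1$ is $\mathcal N(\mu_1+R_0(b_2-\mu_2),N_0)$ reweighted by $e^{-\|b_1\|_1}$. By (\ref{T2}), the reweighting moves it by at most $\sqrt d\,\|N_0\|$. So there is a coupling with $b'\sim\pi_{\nu I_n}$, independent of $m$, such that
\begin{equation}\label{close}
\av{|b_1-s|^2+|b_2-b'|^2}=o(1).
\end{equation}

\subsection{Error of the first $d$ components}\label{act}

For any random vectors, $\|\av{zz'^T}\|_F^2\le\|\av{zz^T}\|\av{|z'|^2}$. Hence (\ref{close}) gives
\[
\|\Sigma-\diag(\Sigma_s,qI)\|_F=o(1),\qquad\|\av{s'b^T}-(\Sigma_s,0)\|_F=o(1).
\]
By (\ref{statA}) and (\ref{split}), $\|\Gamma\|=O(1)$ and
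\begin{equation}\label{AT}
\bar A=A'T+Z,\qquad\|T-(I,0)\|_F=o(1),\qquad\|Z\|=O(\gamma\sigma).
\end{equation}
Write $\bar A=(A_1,A_2)$, and split $T$ and $Z$ in the same way. The singular values of $A_1$ are of order $\sigma/\tau$. Let $A_1^+$ be its pseudoinverse and let $P_\perp=I-A_1A_1^+$. Define
\[
R=-A_1^+A_2,\quad A_\perp=P_\perp A_2,\quad x=b_1-Rb_2,\quad\hat x=A_1^+v,\quad W_1=A_1^+A' .
\]
Then $\bar Ab=A_1x+A_\perp b_2$. By (\ref{AT}), $W_1=T_1^{-1}+O(\tau)=I+o(1)$. Since $R$ has only $d$ rows, (\ref{AT}) also gives $\rho:=\|R\|_F=o(1)$. Put $\tau'=\tau+\rho$.

Given $(m,b_2)$, the density of $x$ is proportional to
\begin{equation}\label{cond}
\exp\Bigl(-\frac{|A_1(x-\hat x)|^2}{2\sigma^2}-\chi(x)\Bigr),\qquad\chi(x)=\|b_1\|_1+\tfrac12b^T\Gamma b,\quad b_1=x+Rb_2 .
\end{equation}
Here $\av{|\nabla\chi|^2}=O(1)$. Comparing with the Gaussian factor by (\ref{T2}) gives $\av{|x-\hat x|^2}=O(\tau^2)$. Also $\av{|\hat x-W_1s|^2}=O(\tau^2)$ by (\ref{split}). Hence $\av{|b_1-W_1s|^2}=O(\tau'^2)$.

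Let $D$ be the diagonal part of $W_1$, and put $\Delta=\|W_1-D\|_F$ and $X=DW_1^{-1}$. Transform the trial function by multiplying the first $d$ rows of $B$ by $X$ and the first $d$ columns of $A$ by $X^{-1}$. The product $AB$ is unchanged, and $F/M$ changes by
\[
\av{\|Xb_1\|_1-\|b_1\|_1}-\kappa\ln\det X+\frac\beta2\tr\bigl[(N^{-1})_{11}(X^{-1}X^{-T}-I)\bigr].
\]
The first term is at most $-c\Delta+O(\tau')$ by (\ref{sharp}). The second is $O(\Delta^2)$, because $D^{-1}W_1-I$ has trace zero. The third is $O(\beta\Delta/\tau^2)=o(\Delta)$. Minimality forces $\Delta=O(\tau')$. With (\ref{AT}) we conclude that
\begin{equation}\label{rate}
\av{|b_1-Ds|^2}+\av{|\hat x-Ds|^2}=O(\tau'^2),\qquad\|A_1D-A^*\|_F=O(\sigma\tau'/\tau).
\end{equation}
Since $D\to I$, this is (ii) as soon as $\rho=0$. In particular Theorem \ref{main} is proved for $H=d$.

\subsection{Exact pruning}

Let $H>d$. We compare the minimizer with a pruned competitor. Its mean matrix is $(A_1,0)$. For each $m$, its first block has the law of $x$ given $m$, and its second block is independent with law $\pi_{\nu I}$. Let $f'$ be its value in (\ref{primal}).

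Put
\begin{gather*}
Y_2=(\Sigma_{22}+\beta I)/\lambda,\qquad J=\av{\KL(\mathrm{law}(b_2|m,x)\,\|\,\pi_{Y_2})},\\
\Sigma_x=\av{xx^T},\qquad\Xi=\|\Sigma_x^{-1/2}\av{xb_2^T}\|_F^2 .
\end{gather*}
Then $\|Y_2-\nu I\|_F=o(1)$, $\Sigma_x\to\Sigma_s$ and $\Xi=o(1)$. The change of variables $b\mapsto(x,b_2)$ has determinant one. It turns $\Sigma+\beta I$ into the matrix with diagonal blocks $\Sigma_x+\beta(I+RR^T)$ and $\lambda Y_2$, and off-diagonal block $\av{xb_2^T}-\beta R$. Taking a Schur complement gives
\[
\ln\det(\Sigma+\beta I)\ge\ln\det(\Sigma_x+\beta I)+\ln\det(\lambda Y_2)-(1+o(1))\,\Xi/q-o(\rho^2).
\]
Now use $\mathsf h(b|m)=\mathsf h(x|m)+\mathsf h(b_2|m,x)$ and Lemma \ref{lemblock} with $\mu=0$. We get
\begin{align}
f-f'\ge{}&J-(\lambda+o(1))\frac{\Xi}{2q}+\av{\|x+Rb_2\|_1-\|x\|_1}-o(\rho^2)\nonumber\\
&+\frac{\av{|A_\perp b_2|^2}-2\av{P_\perp v\cdot A_\perp b_2}}{2\sigma^2}+\tr\bigl(\phi(Y_2)-\phi(\nu)I\bigr).\label{diff}
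\end{align}

By (\ref{T2}) there is $b''\sim\pi_{Y_2}$, independent of $(m,x)$, with $\av{|b_2-b''|^2}\le CJ$. By Lemma \ref{lemU} and (\ref{piY}), for every $u\in\R^n$ the variable $u\cdot b''$ has the law of $\varsigma g$, where $\varsigma\ge0$ is independent of $g$ and
\begin{equation}\label{mix}
\varsigma\le C|u|,\qquad\E\varsigma^2=(q+o(1))|u|^2 .
\end{equation}
We estimate three terms of (\ref{diff}).

{\it The correlation $\Xi$.} By (\ref{mix}),
\[
\Lambda(u):=\ln\E e^{u\cdot b''}\le\tfrac12(q+o(1))|u|^2+C|u|^2\min\{|u|^2,1\}.
\]
Take $\Theta=\av{b_2x^T}\Sigma_x^{-1}/q$, so that $\|\Theta\|_F^2=O(\Xi)=o(1)$. Since $\av{|x-s|^2}\to0$, the variables $|x|^2$ are uniformly integrable. Hence $\av{\Lambda(\Theta x)}\le(1+o(1))\Xi/2q$. The Gibbs variational inequality gives
\[
J\ge\av{b_2\cdot\Theta x-\Lambda(\Theta x)}\ge(1-o(1))\,\Xi/2q .
\]
The first two terms of (\ref{diff}) thus sum to at least $(\kappa-o(1))J$.

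{\it The $\ell_1$ term.} We claim that
\begin{equation}\label{curv}
\av{\|x+Rb''\|_1-\|x\|_1}\ge c\rho^2/\tau' .
\end{equation}
Every coordinate contributes a nonnegative amount, by Jensen's inequality. Assume $\rho>0$, and choose a row $R_i$ with $|R_i|\ge\rho/\sqrt d$. For $u=R_i$, (\ref{mix}) gives $\E\varsigma\ge c\rho$. Jensen's inequality in $\varsigma$ then gives, for fixed $x_i$,
\[
\E|x_i+R_i\cdot b''|-|x_i|\ge\E(c\rho|g|-|x_i|)_+\ge c'\rho\,e^{-Cx_i^2/\rho^2}.
\]
Consider the event, determined by $(m,b_2)$, that
\[
s_i=0,\qquad|\hat x_i|\le C_1\tau',\qquad|\hat x|+|Rb_2|+|\Gamma_{12}b_2|\le C_1 .
\]
By (A2), (\ref{rate}) and Chebyshev's inequality, it has probability at least $c$ for a large constant $C_1$. On it, $|\chi(x)-\chi(\hat x)|\le C(1+|x-\hat x|^2)$. So by (\ref{cond}) the conditional density of $x_i$ is at least $c\tau^{-1}e^{-C(x_i-\hat x_i)^2/\tau^2}$. Integrating the product of the two Gaussian bounds gives at least
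\[
\frac{c\rho^2}{\sqrt{\tau^2+\rho^2}}\exp\Bigl(-\frac{C\hat x_i^2}{\tau^2+\rho^2}\Bigr)\ge\frac{c'\rho^2}{\tau'} .
\]
This proves (\ref{curv}). Replacing $b''$ by $b_2$ costs at most $C\rho\sqrt J$.

{\it The residual.} By (\ref{AT}), $P_\perp A'=-P_\perp Z_1T_1^{-1}$ has norm $o(\sigma)$. Together with (\ref{split}) this gives $\|P_\perp\av{vv^T}P_\perp\|=o(\sigma^2)$. Since $b''$ is centred and independent of $m$,
\[
|\av{P_\perp v\cdot A_\perp b_2}|=|\av{A_\perp^TP_\perp v\cdot(b_2-b'')}|\le o(\sigma)\|A_\perp\|_F\sqrt J .
\]
Also $\av{|A_\perp b_2|^2}\ge c\|A_\perp\|_F^2$.

Write $\alpha=\|A_\perp\|_F/\sigma$. Minimality and (\ref{diff}) give
\[
0\ge(\kappa-o(1))J+\Bigl(\frac c{\tau'}-o(1)\Bigr)\rho^2-C\rho\sqrt J+c\alpha^2-o(1)\alpha\sqrt J+\tr\bigl(\phi(Y_2)-\phi(\nu)I\bigr).
\]
Since $\tau'\to0$, the quadratic form in $(\sqrt J,\rho,\alpha)$ is eventually positive definite. Hence $J=\rho=\alpha=0$ and $Y_2=\nu I$. So $A_2=0$, and $b_2\sim\pi_{\nu I}$ is independent of $(m,b_1)$. By (\ref{statA}), $\Gamma_{12}=0$ and $\Gamma_{22}=I/\nu$. Restoring $k$ gives (i), and (\ref{rate}) gives (ii). This proves Theorem \ref{main}.\qed

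\subsection{Proof of Theorem \ref{ex}}

{\it Admissibility.} Conditions (A1) and (A2) are immediate. For (A3) we use the cut criterion \cite{KN}. Suppose two laws on $[0,\infty)$ have the same mean, and their difference is nonpositive on a bounded interval and nonnegative outside it. Then the first gives the larger mean to every convex function, as one sees by subtracting the chord over that interval. Applied to absolute values, this compares symmetric variables. The comparison extends to independent coordinates by replacing them one at a time.

For (a), scale $z_i$ so that $\E|z_i|=\kappa_0$. The logarithm of the ratio of the densities of $|z_i|$ and $|y_i|$ is a strictly convex quadratic, so the criterion applies. With $s_i=\xi_iz_i/\E\xi_i$ we have $\E(s|z)=z$. Jensen's inequality gives (A3).

For (b), the nonzero part of $s_i$ has variance $t=\pi\kappa_0^2/2(1-p)^2$. The condition $p\ge p_+$ says that $t\ge\nu_0$. The ratio of densities on $(0,\infty)$ is then proportional to $\exp(x+x^2/2\nu_0-x^2/2t)$, which increases to infinity. The difference of the laws is positive at $0$, negative on an interval $(0,x_0)$, and positive beyond it. The criterion applies again.

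{\it Bernoulli--Gaussian factors with $H=d$.} Let $0<p<1$. Condition (A3) was used only in Lemma \ref{lemcx}. Every half-space meeting the unit ball has probability at least $c$ under $s$. The proof of that lemma therefore gives $\E\psi(z)\ge ca\ge\E\psi(c'y)$ without (A3). So (\ref{key}) holds with $y'=c'y$ and an error $O(1)$.

At a minimizer it follows that $\hat G$, $Y$ and $Y^{-1}$ are bounded. Then $\theta=O(\tau^2)$ and $N=W(S-\hat G)^{-1}W^T=o(1)$, and $W$ stays in a compact set of invertible matrices. Now (\ref{dual}), (\ref{g1}) and (\ref{g2}) give
\[
\Phi-\Phi_0\ge\E\|Ws\|_1-\kappa_0\ln|\det W|-\kappa_0d-o(1).
\]
Let $\xi_i=1_{s_i\ne0}$. For a unit vector $w$,
\[
\E|w\cdot s|=\frac{\kappa_0}{1-p}\,\E\Bigl(\sum_i\xi_iw_i^2\Bigr)^{1/2}\ge\kappa_0,
\]
because $\sqrt u\ge u$ on $[0,1]$. Equality holds only on the coordinate axes. By Hadamard's inequality, the function of $W$ above is at least $\kappa_0\sum_h(|w_h|-1-\ln|w_h|)\ge0$, where the $w_h$ are the rows of $W$. It vanishes only at signed permutations. With (\ref{upper}) this gives (\ref{WN}) and
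\begin{equation}\label{square}
\min\Phi=\Phi_0+o(1)\qquad(H=d).
\end{equation}
The rest of sections \ref{loc} and \ref{act} applies unchanged, which completes (b).

{\it Failure of pruning.} For (c) we take a sequence as before, without requiring $\gamma\to0$. Suppose a minimizer has $A_2=0$ after relabelling. With $X=\Sigma_{21}(\Sigma_{11}+\beta I)^{-1}$, the Schur complement of the first block of $\Sigma+\beta I$ is
\[
\av{(b_2-Xb_1)(b_2-Xb_1)^T}+\beta(I+XX^T).
\]
Drop $\beta XX^T$, and apply Lemma \ref{lemblock} with $z=(m,b_1)$ and $\mu=Xb_1$. This shows that $f$ is at least $n\phi(\nu)$ plus the minimum for $H=d$. By (\ref{square}), $f\ge\Phi_0-o(1)$. It remains to find a trial point below $\Phi_0-c$.

Fix an integer $\ell$ and let $H\ge d\ell$. In (\ref{trial}), let the columns of $O$ be the normalized indicator vectors of $d$ disjoint blocks of size $\ell$. Coordinates outside the blocks contribute exactly $j(\nu)$ each. In fixed dimension $U_N(\mu)$ is jointly continuous, and $U_N(\mu)-\|\mu\|_1$ is bounded for bounded $N$. Hence
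\[
\Phi-\Phi_0\to d\bigl[\E u_\ell(ts_1)-\kappa_0(1+\ln t)\bigr],
\]
where $s_1$ is a coordinate of $s$ and
\[
u_\ell(x)=U_{\nu_0(I-ww^T)}(wx)-(\ell-1)j(\nu_0),\qquad w=\ell^{-1/2}(1,\dots,1)^T .
\]
By (\ref{Q}) with $Y=\nu_0I$, we have $u_\ell=j(\nu_0)-\ln(\varrho_\ell/\varrho)$. Here $\varrho$ is the density of $\mathcal N(0,\nu_0)$, and $\varrho_\ell$ is the density of $\ell^{-1/2}$ times a sum of $\ell$ independent $\pi_{\nu_0}$ variables. By the local central limit theorem for bounded densities, $\varrho_\ell$ converges pointwise to the density of $\mathcal N(0,\lambda_0\nu_0)$. Thus
\[
u_\ell(x)\to j(\nu_0)+\tfrac12\ln\lambda_0+\frac{\kappa_0x^2}{2\lambda_0\nu_0}\qquad(\ell\to\infty).
\]
Lemma \ref{lemU} gives $0\le u_\ell(x)-u_\ell(0)\le(1+x^2)(u_\ell(1)-u_\ell(0))$, so the expectations converge too.

Choose $t^2=\lambda_0\nu_0/\E s_1^2=\lambda_0(1-p)/(1-p_+)^2$. The bracket above tends to
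\[
j(\nu_0)+\frac12\ln\lambda_0-\frac{\kappa_0}2-\frac{\kappa_0}2\ln\frac{\lambda_0(1-p)}{(1-p_+)^2}.
\]
This is negative exactly when $p<p_-$. Taking $\ell$ large and $H_0=d\ell$ proves (c).\qed

\subsection{Proof of Proposition \ref{noise}}

By the minimax principle there is $w\in\R^M$ with $\av{w_m^2}=1$, $\av{w_mb_1}=0$ and $|\av{w_mv}|\ge\gamma_{d+1}(V)/\sqrt M$. Keep $\Gamma$ fixed in (\ref{joint}). Under (i) its surplus block is $I/\nu$ and $\Gamma_{12}=0$. For one surplus component $h$, reweight the law of $b_{hm}$ by $e^{tw_mb_{hm}/q}$, and replace the zero column $h$ of $\bar A$ by $t\av{w_mv}/(q+\beta)$. The new mean of $b_{hm}$ is $tw_m+o(t)$. As $t\to0$, (\ref{joint}) changes by
\[
\frac{t^2}2\Bigl(\frac1q-\frac{|\av{w_mv}|^2}{\sigma^2(q+\beta)}\Bigr)+o(t^2).
\]
At a minimizer this is nonnegative, which gives the claim.\qed

\end{document}
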